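# A Short Proof of Near Instance Optimal Model Selection for Pure Exploration Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Katz-Samuels and Nowak showed that the best arm of a linear bandit can be found at nearly the cost of the smallest true model in a nested family, without knowing that model. We give a short, self-contained proof of their fixed confidence theorem. Giving the $k$-th elimination round a budget proportional to $1/k$ removes their two-dimensional search, and a one-paragraph greedy argument replaces the rounding theorems they import. The resulting bound implies theirs and improves two of its logarithmic factors. A lower bound shows that the cost of the harmonic schedule is unavoidable in general.

## 1 INTRODUCTION

In a pure exploration linear bandit, a learner takes noisy linear measurements of an unknown vector in order to find the best of finitely many arms. When the feature space is fixed, the number of measurements needed is governed by the value of an experimental design problem (Soare et al., 2014). The elimination algorithm RAGE attains this value up to logarithmic factors and a rounding term (Fiez et al., 2019).

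Zhu et al. (2022) asked what happens when only the first $d_\star$ features matter and $d_\star$ is unknown. Their main result, Theorem 3 of their paper, says that the learner can still pay roughly the design value in dimension $d_\star$. Their algorithm guesses both the number of elimination rounds and the budget per round. It calls a subroutine along the diagonals of a two-dimensional grid, and orders the calls so that a reliable answer arrives before an unreliable one. The analysis also uses an external rounding theorem (Pukelsheim, 2006; Allen-Zhu et al., 2020), extended to singular designs. We know of no other proof.

We show that it suffices to guess the *product* of the two unknowns. The device is a harmonic allocation of budget over rounds. Such allocations appear in Successive Rejects (Audibert et al., 2010). The use closest to ours is by Bartlett et al. (2019), who allocate harmonically over the depths of a search tree. We keep the elimination step of Fiez et al. (2019), and from Zhu et al. (2022) we keep the outer doubling loop and the idea of working in the largest affordable dimension.

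### 1.1 Contribution and Outline

- Section 2 fixes the setting. Section 3 states the theorem of Zhu et al. (2022) and motivates the harmonic schedule with a lower bound.
- Section 4 gives an algorithm with one active set and one doubling parameter, and a bound that implies the theorem under the same assumptions. The entire proof is in Appendices A and C. Beyond elementary linear algebra, it uses only the sub-Gaussian tail bound.
- Zhu et al. (2022) state their theorem for their own algorithm. Appendix D proves that version too, and accounts for a term omitted from the original sample count.

## 2 PROBLEM SETTING

The learner knows a finite action set $\mathcal X\subset\mathbb R^D$ and a finite target set $\mathcal Z\subset\mathbb R^D$. Pulling $x\in\mathcal X$ returns $h(x)+\xi$, where $h(x)=\langle\theta_\star,x\rangle$ and the noise $\xi$ is $1$-sub-Gaussian given the past. The function $h$ has a unique maximizer $z_\star$ on $\mathcal Z$. We write $\Delta_z=h(z_\star)-h(z)$ and $\Delta_{\min}=\min_{z\ne z_\star}\Delta_z$.

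We make the assumptions of Zhu et al. (2022): all gaps are at most $2$, and both $\mathcal X$ and $\{z_\star-z:z\in\mathcal Z\}$ span $\mathbb R^D$. The last condition is used only through its consequence $D<|\mathcal Z|$.

**Definition 1 (Unverifiable sample complexity).** Fix $\delta\in(0,1)$. An algorithm that samples indefinitely and maintains a recommendation has unverifiable sample complexity at most $N$ if, with probability at least $1-\delta$, it recommends $z_\star$ at all times $t\ge N$.

**The Model Selection Problem.** The intrinsic dimension $d_\star$ is the index of the last nonzero coordinate of $\theta_\star$. The learner receives only $\mathcal X$, $\mathcal Z$ and $\delta$.

**Additional Notations.** Let $\psi_d$ be the projection onto the first $d$ coordinates. A *design* $\lambda$ is a probability vector on $\mathcal X$ with positive entries, so $A_d(\lambda)=\sum_x\lambda_x\psi_d(x)\psi_d(x)^\top$ is positive definite. Write $\|y\|_M^2=y^\top My$. For nonempty $\mathcal S\subseteq\mathcal Z$, define

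$$
\rho^\star_d=\inf_\lambda\max_{z\ne z_\star}\frac{\|\psi_d(z_\star-z)\|^2_{A_d(\lambda)^{-1}}}{\Delta_z^2},
\qquad
\iota_d(\mathcal S)=\inf_\lambda\max_{z,z'\in\mathcal S}\|\psi_d(z-z')\|^2_{A_d(\lambda)^{-1}} .
$$

Allowing zero entries would not change these infima, since mixing in the uniform design with weight $t$ multiplies each objective by at most $1/(1-t)$. The matrices $A_d(\lambda)$ are uniformly bounded, so $\iota_d(\mathcal S)=0$ exactly when $\psi_d$ is constant on $\mathcal S$.

## 3 TOWARDS THE RIGHT BUDGET SCHEDULE

We begin with the statement to be proved. Fix a constant $\zeta\in(0,1]$, and let $r_d(\zeta)$ be either $(d^2+d+2)/\zeta$ or $180d/\zeta^2$. These are the sample sizes required by the two rounding procedures used by Zhu et al. (2022). In both cases $r_d(\zeta)\ge\max\{d,4\}$.

**Theorem 1 (Zhu et al., 2022, Theorem 3).** *Let $\tau_\star=\log_2(4/\Delta_{\min})\max\{\rho^\star_{d_\star},r_{d_\star}(\zeta)\}$. There is an algorithm that, with probability at least $1-\delta$, settles on $z_\star$ within $O(\log\tau_\star)$ doubling iterations, with unverifiable sample complexity*

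$$
O\big(\tau_\star\log_2(\tau_\star)\log(|\mathcal Z|\log_2(\tau_\star)/\delta)\big).
$$

The factor $\log_2\tau_\star$ counts the grid points on a diagonal, so it may look like an artifact of the grid. The next result, which the proof of Theorem 1 does not use, shows that it is needed.

**Proposition 1.** *Let $D\ge2$ and $\delta<1/4$, and let the noise be standard Gaussian. There are sets $\mathcal X,\mathcal Z\subset\mathbb R^D$ with $|\mathcal Z|=D+2$, and a family of instances on them, each satisfying $\log_2(4/\Delta_{\min})\max\{\rho^\star_{d_\star},d_\star\}\le256D^2$, with the following property. If an algorithm's recommendation after $N$ samples is correct with probability at least $1-\delta$ on each instance, then*

$$
N\ge\log\Big(\frac1{4\delta}\Big)\sum_{k=1}^D\frac{D^2}{k}.
$$

**Our Approach.** In the proof of Proposition 1, the learner must spend a budget proportional to $1/k$ on the $k$-th scale. We use this as the schedule. Suppose elimination needs $n$ rounds of budget $B$ each, with $n$ and $B$ unknown. Give round $k$ the budget $\gamma/k$. As soon as $\gamma\ge nB$, each of the first $n$ rounds has enough. One pass therefore serves all pairs $(n,B)$ with $nB\le\gamma$.

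## 4 FIXED CONFIDENCE SETTING

We first turn a design into a list of pulls. Allen-Zhu et al. (2020) do this with arbitrarily small loss. A constant loss is enough here, and for that the lower barrier argument of Batson et al. (2012) gives a very short proof, which we include in Appendix A.

**Lemma 1.** *For every design $\lambda$, dimension $d\le D$ and real $b\ge d$, a greedy procedure finds $m=\lceil6b\rceil$ actions $x_1,\dots,x_m\in\mathcal X$, possibly repeated, with $\sum_i\psi_d(x_i)\psi_d(x_i)^\top\succeq bA_d(\lambda)$.*

---

**Algorithm 1** Harmonic Elimination

**Input:** Confidence parameter $\delta$. The initial recommendation is arbitrary.

**For** iterations $\ell=1,2,\dots$, set $u_\ell=\log(2D|\mathcal Z|^2\ell^2/\delta)$, $\mathcal S_1=\mathcal Z$ and $w_0=1$, and run rounds $k=1,2,\dots$ as follows.

1. Set $B_k=2^\ell/k$. Call $d\in\{1,\dots,D\}$ *admissible* if
$$d\le B_k\quad\text{and}\quad 0<\sqrt{\iota_d(\mathcal S_k)/B_k}\le w_{k-1}/2 .$$
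2. If no dimension is admissible, recommend any arm of $\mathcal S_k$ and end the iteration.
3. Let $d_k$ be the largest admissible dimension, and set $w_k=\sqrt{\iota_{d_k}(\mathcal S_k)/B_k}$.
4. Take a design that attains $\iota_{d_k}(\mathcal S_k)$ within a factor $2$. Pull the actions given by Lemma 1 with $d=d_k$ and $b=4u_\ell B_k$.
5. Fit $\widehat h$ to these pulls by least squares in dimension $d_k$, and set
$$\mathcal S_{k+1}=\Big\{z\in\mathcal S_k:\ \widehat h(z)\ge\max_{z'\in\mathcal S_k}\widehat h(z')-w_k\Big\}.$$

---

The guarantees are stated in terms of

$$
n_\star=\min\{\log_2(4/\Delta_{\min}),\,D|\mathcal Z|\},\qquad \tau=n_\star\max\{\rho^\star_{d_\star},d_\star\}.
$$

**Lemma 2.** *Iteration $\ell$ always ends after at most $25\cdot2^\ell u_\ell\,(1+\log\min\{2^\ell,D|\mathcal Z|\})$ samples. If $2^\ell\ge64\tau$, it recommends $z_\star$ with probability at least $1-\delta/(2\ell^2)$.*

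Summing over iterations gives the main result.

**Theorem 2.** *Let $\ell_\star=\lceil\log_2(64\tau)\rceil$. With probability at least $1-\delta$, Algorithm 1 recommends $z_\star$ at all times from the end of iteration $\ell_\star$ onward. The number of samples taken by then is at most*

$$
6400\,\tau\,\big(1+\log\min\{128\tau,D|\mathcal Z|\}\big)\log\big(2D|\mathcal Z|^2\ell_\star^2/\delta\big).
$$

Since $\tau\le\tau_\star$, $\tau_\star\ge4$ and $D<|\mathcal Z|$, Theorem 2 implies Theorem 1. It also caps the factors $\log_2(4/\Delta_{\min})$ and $\log_2\tau_\star$ at $D|\mathcal Z|$ and $O(\log|\mathcal Z|)$ respectively. In particular, the sample complexity stays bounded as $\Delta_{\min}\to0$ with $\rho^\star_{d_\star}$ and $|\mathcal Z|$ bounded. Each round solves at most $D$ convex design problems, the same ones as in the original algorithm.

**What Has Been Removed?** An iteration now consists of one pass and produces one answer. There is no grid, and no rule for choosing between answers to be justified. The rounding theorem and its extension to singular designs give way to Lemma 1. What remains is one induction and one harmonic sum.

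Using the attained width $w_k$, in place of a preset width $2^{-k}$, also simplifies the count. It prevents a set and a dimension from occurring together twice. An iteration thus has at most $D|\mathcal Z|$ rounds, and one confidence level serves them all.

## 5 DISCUSSION

Model selection in this setting needs only one doubling parameter. On the instances of Proposition 1, Theorem 2 gives $O(D^2\log D\log(D/\delta))$ samples, which is optimal up to a universal constant when $\delta\le1/(8D)$. This is optimality over a family, and we do not claim it for every instance.

Like the original guarantee, ours is unverifiable: the learner does not know when its recommendation has become correct. We have not treated the separate fixed budget and misspecification results of Zhu et al. (2022). It would be interesting to see how far harmonic budgets simplify them.

## A SUPPORTING MATERIALS

### A.1 Two Standard Inequalities

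Both inequalities are familiar from the analysis of RAGE (Fiez et al., 2019). First, the triangle inequality applied to $z-z'=(z_\star-z')-(z_\star-z)$ gives

$$
\iota_{d_\star}(\mathcal S)\le4\rho^\star_{d_\star}\max_{z\in\mathcal S}\Delta_z^2. \tag{1}
$$

Second, fix $d\ge d_\star$, a set $\mathcal S\ni z_\star$, and actions $x_i$ with $A=\sum_i\psi_d(x_i)\psi_d(x_i)^\top\succ0$. Given rewards $R_i=h(x_i)+\xi_i$, the least squares fit is $\widehat h(y)=\sum_ia_iR_i$, where $a_i=\psi_d(y)^\top A^{-1}\psi_d(x_i)$. Because $d\ge d_\star$, its error is $\sum_ia_i\xi_i$. This is sub-Gaussian with variance proxy $\sum_ia_i^2=\|\psi_d(y)\|^2_{A^{-1}}$. Hence for $u>0$, except with probability $(|\mathcal S|-1)e^{-u}$,

$$
\widehat h(z)-\widehat h(z_\star)\le\sqrt{2u}\,\|\psi_d(z-z_\star)\|_{A^{-1}}-\Delta_z\quad\text{for all }z\in\mathcal S. \tag{2}
$$

### A.2 Proof of Lemma 1

Put $v_x=A_d(\lambda)^{-1/2}\psi_d(x)$, so that $\sum_x\lambda_xv_xv_x^\top=I$. We maintain a matrix $M\succ0$ with $\operatorname{tr}M^{-1}\le1$, starting from $M=dI$.

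Any such $M$ satisfies $M\succeq I$. Thus $P=M-I/3\succeq\frac23M$, and $\operatorname{tr}P^{-1}\le\frac32$. Under $\lambda$, the mean of $v_x^\top P^{-2}v_x$ is $\operatorname{tr}P^{-2}$, and the mean of $1+v_x^\top P^{-1}v_x$ is $1+\operatorname{tr}P^{-1}<3$. The action $x$ maximizing their ratio therefore satisfies

$$
\frac{v_x^\top P^{-2}v_x}{1+v_x^\top P^{-1}v_x}\ \ge\ \frac13\operatorname{tr}P^{-2}\ \ge\ \operatorname{tr}P^{-1}-\operatorname{tr}M^{-1}.
$$

The last step sums $\frac1{3p^2}\ge\frac1p-\frac1{p+1/3}$ over the eigenvalues $p$ of $P$. By the Sherman–Morrison formula, the left side equals $\operatorname{tr}P^{-1}-\operatorname{tr}(P+v_xv_x^\top)^{-1}$. So we may select $x$ and replace $M$ by $P+v_xv_x^\top$.

After $m$ steps, $(d-m/3)I+\sum_iv_{x_i}v_{x_i}^\top\succ0$. Since $m/3-d\ge b$, multiplying on both sides by $A_d(\lambda)^{1/2}$ proves the lemma. ∎

## B OMITTED PROOFS FOR SECTION 3

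### B.1 Proof of Proposition 1

We use the standard change of measure (Kaufmann et al., 2016). Carpentier and Locatelli (2016) obtain a logarithmic price of adaptation in fixed budget multi-armed bandits in a similar way.

**Step 1: The instances.** Let $\mathbf 1$ be the all-ones vector and $\mathcal Z=\{\pm\mathbf 1\}\cup\{e_j/2:j\le D\}$. For $1\le k\le D$ and $s=\pm1$, define the actions and parameters

$$
x_k=\frac{2^k}{D}\,e_{D+1-k},\qquad \theta^{k,s}=s\,a_k\,e_{D+1-k},\qquad a_k=\sqrt k\,2^{-k}.
$$

Under $\theta^{k,s}$ we have $z_\star=s\mathbf 1$ and $d_\star=D+1-k\le D^2/k$. The positive gaps lie in $[a_k/2,2a_k]$, the assumptions of Section 2 hold, and $\log_2(4/\Delta_{\min})\le k+3\le4k$.

Take a design with weight at least $2^{k-j-1}$ on $x_j$ for each $j\ge k$. Differences of targets have entries in $[-2,2]$, so

$$
\rho^\star_{d_\star}\le\frac4{a_k^2}\sum_{j\ge k}\frac{4D^2}{2^{k-j-1}4^j}\le\frac{64D^2}k .
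$$

This gives the bound $256D^2$ in the statement.

**Step 2: Change of measure.** Run the algorithm for $N$ steps on pure noise, and let $N_k$ be the expected number of pulls of $x_k$. Choose $s$ so that the recommendation differs from $s\mathbf 1$ with probability $p\ge1/2$. Under $\theta^{k,s}$, this event has probability $q\le\delta$, and only $x_k$ has a nonzero mean, namely $s\sqrt k/D$. The chain rule and data processing for relative entropy give

$$
\frac{kN_k}{2D^2}\ge\mathrm{kl}(p,q)\ge p\log\frac1q-\log2\ge\frac12\log\frac1{4\delta},
$$

where $\mathrm{kl}$ is the binary relative entropy. Since $N=\sum_kN_k$, the claim follows. ∎

## C OMITTED PROOFS FOR SECTION 4

### C.1 Proof of Lemma 2

**Step 1: Counting rounds and samples.** A round that pulls arms has $w_k>0$ and $B_k\ge1$, hence $|\mathcal S_k|\ge2$ and $k\le2^\ell$. Two such rounds $k<k'$ cannot share the pair $(|\mathcal S_k|,d_k)$. Indeed, the sets are nested, so they would be equal, giving $w_{k'}=\sqrt{k'/k}\,w_k>w_k$. But the widths decrease.

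At most $D(|\mathcal Z|-1)$ rounds therefore pull arms, and every round reached has $k\le D|\mathcal Z|$. A round that pulls arms takes $\lceil24u_\ell B_k\rceil\le25u_\ell2^\ell/k$ samples. Summing over $k$ proves the first claim.

**Step 2: The induction.** Let $2^\ell\ge64\tau$, and consider the invariant

$$
z_\star\in\mathcal S_k\quad\text{and}\quad\Delta_z\le2w_{k-1}\ \text{ for all }z\in\mathcal S_k. \tag{3}
$$

It holds for $k=1$. Condition on a history that reaches round $k$ with (3) true. If $\mathcal S_k=\{z_\star\}$, no dimension is admissible and $z_\star$ is recommended.

Otherwise $\Delta_{\min}\le2w_{k-1}\le2^{2-k}$. Together with Step 1 this gives $k\le n_\star$, so $B_k\ge64\max\{\rho^\star_{d_\star},d_\star\}$. Since $h$ is not constant on $\mathcal S_k$, neither is $\psi_{d_\star}$. By (1),

$$
0<\iota_{d_\star}(\mathcal S_k)/B_k\le16\rho^\star_{d_\star}w_{k-1}^2/B_k\le w_{k-1}^2/4 .
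$$

Thus $d_\star$ is admissible, the iteration continues, and $d_k\ge d_\star$.

By Lemma 1, the matrix $A$ of this round's pulls satisfies, for all $z\in\mathcal S_k$,

$$
2u_\ell\|\psi_{d_k}(z-z_\star)\|^2_{A^{-1}}\le2u_\ell\cdot\frac{2\iota_{d_k}(\mathcal S_k)}{4u_\ell B_k}=w_k^2 .
$$

By (2), except with probability $|\mathcal Z|e^{-u_\ell}$, every $z\in\mathcal S_k$ has $\widehat h(z)-\widehat h(z_\star)\le w_k-\Delta_z$. In that case $z_\star$ survives. Every survivor $z$ also has $\widehat h(z)-\widehat h(z_\star)\ge-w_k$, so $\Delta_z\le2w_k$. This is (3) for round $k+1$.

**Step 3: The error probability.** While (3) holds, the iteration can end only by recommending $z_\star$. By Steps 1 and 2, the probability that (3) ever fails is at most $D|\mathcal Z|\cdot|\mathcal Z|e^{-u_\ell}=\delta/(2\ell^2)$. ∎

### C.2 Proof of Theorem 2

By Lemma 2, all iterations $\ell\ge\ell_\star$ recommend $z_\star$, except with probability at most $\sum_\ell\delta/(2\ell^2)<\delta$. For the sample bound, add the costs in Lemma 2 over $\ell\le\ell_\star$, using $u_\ell\le u_{\ell_\star}$, $2^{\ell_\star}\le128\tau$ and $\sum_{\ell\le\ell_\star}2^\ell\le256\tau$. ∎

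## D THE ORIGINAL ALGORITHM

Nothing above depends on this appendix. Here we derive Theorem 1 for Algorithm 2 of Zhu et al. (2022) from (1) and (2). Step 1 condenses their argument. Step 2 handles the factor $k^2$ inside the logarithm $u$ below, which the count in their Appendix C.2 leaves out.

Iteration $\ell$ of that algorithm sets $\delta_\ell=\delta/(2\ell^3)$ and makes calls $i=1,\dots,\ell$. It stops at the first call that returns a singleton and recommends that arm. Call $i$ starts from $\mathcal S_1=\mathcal Z$ and runs $2^i$ rounds with budget $B=2^{\ell-i}$. Round $k$ does the following.

- It takes the largest $d$ with $g:=\max\{4^k\iota_d(\mathcal S_k),r_d(\zeta)\}\le B$.
- It makes $m=\lceil2(1+\zeta)ug\rceil$ pulls, where $u=\log(|\mathcal S_k|^2k^2/\delta_\ell)$. Its rounding routine is specified to ensure $\|\psi_d(z-z')\|^2_{A^{-1}}\le(1+\zeta)\iota_d(\mathcal S_k)/m$ on $\mathcal S_k$. Hence $\omega(z,z'):=\sqrt{2u}\,\|\psi_d(z-z')\|_{A^{-1}}\le2^{-k}$.
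- It deletes $z$ if $\widehat h(z')-\widehat h(z)>\omega(z,z')$ for some $z'\in\mathcal S_k$.

We read the last inequality as strict, since otherwise $z'=z$ would delete every arm. A call with no feasible dimension returns its current set.

**Step 1: Correctness.** Consider a call with $B\ge64\max\{\rho^\star_{d_\star},r_{d_\star}(\zeta)\}$. Suppose $z_\star\in\mathcal S_k$ and all gaps in $\mathcal S_k$ are at most $2^{2-k}$, as is true for $k=1$. Then (1) makes $d_\star$ feasible. By (2), except with probability $\delta_\ell/(4k^2)$, the arm $z_\star$ survives and every survivor has $\Delta_z\le2\omega(z,z_\star)\le2^{1-k}$. These failure probabilities sum to less than $\delta$ over all $k,i,\ell$. Assume that no failure occurs.

Let $j\ge1$ be minimal with $2^j\ge\log_2(4/\Delta_{\min})$. If $2^\ell\ge128\tau_\star$, then $j\le\ell$ and all calls $i\le j$ meet the budget condition, so they retain $z_\star$. Call $j$, if reached, returns $\{z_\star\}$. The first singleton is therefore $\{z_\star\}$.

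**Step 2: Sample complexity.** Let $G$ be the sum of $g$ over all rounds of iteration $\ell$. Each call contributes at most $2^\ell$, so $G\le\ell2^\ell$.

For a second bound, note that the pair $(\mathcal S_k,d)$ takes at most $D|\mathcal Z|$ values within a call. For each value, the terms $4^k\iota_d(\mathcal S_k)\le B$ lie in a geometric progression and sum to at most $2B$. Put $K=\max\{2D|\mathcal Z|,r_D(\zeta)\}=O(|\mathcal Z|^2)$. Call $i$ then contributes at most $K(2^{\ell-i}+2^i)$, so

$$
G\le2^\ell\sum_{i=1}^\ell\min\{1,\,K2^{-i}+K2^{i-\ell}\}=O(2^\ell\log|\mathcal Z|).
$$

Finally, $m\le5ug$ and $u\le\log(|\mathcal Z|^2/\delta_\ell)+2\ell$. Iteration $\ell$ thus takes at most

$$
5G\log(|\mathcal Z|^2/\delta_\ell)+10\ell G=O\big(\ell2^\ell\log(|\mathcal Z|\ell/\delta)\big)
$$

samples, where the two bounds on $G$ are applied to the two terms in turn. Summing over $\ell\le\lceil\log_2(128\tau_\star)\rceil$ gives the bound of Theorem 1. ∎
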